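\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon_M}
\newcommand{\fl}{f\ell}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cond}{\operatorname{cond}}

\begin{document}
\title{Trading backward error for forward error in iterative refinement with a relaxation and stochastic rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the relaxation parameter of iterative refinement IR($\omega$) can bring the forward error below the classical fixed precision level $\kappa\eps$, where $\kappa$ is the condition number and $\eps$ is machine precision. With stochastic rounding it can. Suppose that the corrections come from a stable LU factorization, that $\kappa\eps$ is small, and that $1/\kappa\le\omega\le1$. Up to factors depending on the dimension, the limiting root mean square forward and backward errors are then at most $\sqrt\omega\,\kappa\eps$ and $\eps/\sqrt\omega$. In particular, forward error $\sqrt\kappa\,\eps$ is attainable. This trade-off is optimal in the worst case. On explicit floating point systems of dimension $\mathcal O(\log\kappa)$, for every predetermined sequence of parameters in $(0,1.6]$ and at every step, the product of the two errors is at least a constant times $\kappa\eps^2$. Under rounding to nearest, no relaxation gains anything on these systems. For symmetric positive definite matrices and a shifted Cholesky solver, the forward bound $\sqrt\kappa\,\eps$ extends to $\kappa$ of order $\eps^{-2}$, again up to factors depending on the dimension.
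\end{abstract}

\medskip

\noindent{\bf AMS2020 MSC:} 65F05, 65F10, 65G50

\section{Introduction}

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\ne0$, and let $x^*$ be the solution of $Ax=b$. Given a basic solver $S$, usually a stored factorization of $A$, iterative refinement with a relaxation proceeds as follows.

\medskip

{\bf Algorithm IR($\omega$)}

\medskip

Choose parameters $\omega_0,\omega_1,\ldots>0$ and obtain $x_0$ by applying $S$ to $b$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Form the residual $r_k=b-Ax_k$.
\item Apply $S$ to $r_k$ to obtain a correction $p_k$.
\item Set $x_{k+1}=x_k+\omega_kp_k$.
\end{enumerate}

The choice $\omega_k=1$ is Wilkinson's method \cite{Wilkinson}, and a constant $\omega<1$ was proposed by Wu and Wang \cite{Wu}. Smoktunowicz, Kierzkowski and Wr\'obel \cite{SKW} proved that in fixed precision the relative error of IR($\omega$) falls to $\mathcal O(\eps)\kappa(A)$. Their hypothesis confines $\omega$ to $[0.4,1.6]$, and from their experiments they concluded that $\omega=1$ is the best parameter for stability.

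The level $\mathcal O(\eps)\kappa(A)$, or $\mathcal O(\eps)\cond(A,x^*)$ with Skeel's condition number, is the limiting accuracy in all analyses of fixed precision refinement known to us \cite{JW,Skeel,Higham97,CH}. The same is true of recent work with randomized solvers \cite{DENX}, and of \cite{MHC}, where stochastic rounding enters the analysis of the factorization. In \cite{WSKH} the parameter is found by a line search, with the aim of preventing divergence.

The purpose of this paper is to find out what a \emph{small} $\omega$ does to the limiting accuracy. It has two opposite effects. The iterate becomes an average over about $1/\omega$ residuals, whose rounding errors may cancel. But it also retains the rounding errors of about $1/\omega$ updates. We determine the balance when the rounding is stochastic, so that the cancellation can be proved.

We use the $2$-norm and write $\kappa=\|A\|\|A^{-1}\|$. The entries of $A$ and $b$ belong to a binary floating point system $\mathbb F$ with unbounded exponent range and spacing $\eps$ in $[1,2]$. If $z\notin\mathbb F$ has neighbours $z_-<z<z_+$ in $\mathbb F$, then stochastic rounding returns $\fl(z)=z_+$ with probability $(z-z_-)/(z_+-z_-)$ and $z_-$ otherwise, using fresh randomness each time. Since $z_+-z_-\le\eps|z|$ and the variance is $(z-z_-)(z_+-z)$, we have $|\fl(z)-z|\le\eps|z|$ and
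\begin{equation}\label{sr}
\E\,\fl(z)=z,\qquad
\Var \fl(z)\le\min\{\tfrac14\eps^2z^2,\ \eps|z|\dist(z,\mathbb F)\}.
\end{equation}
Computed vectors carry a tilde, and step 3 is $\tilde x_{k+1}=\fl(\tilde x_k+\fl(\omega_k\tilde p_k))$. The factorization is regarded as fixed. The parameters are \emph{predetermined}: they may depend on $A$, $b$ and $\eps$, but not on the random choices. We study the root mean square forward and backward errors
\begin{equation}\label{FB}
F_k=\frac{(\E\|\tilde x_k-x^*\|^2)^{1/2}}{\|x^*\|},\qquad
B_k=\frac{(\E\|b-A\tilde x_k\|^2)^{1/2}}{\|A\|\|x^*\|}.
\end{equation}
The usual backward error has $\|\tilde x_k\|$ in place of $\|x^*\|$. The two normalizations agree within a factor $2$ with probability at least $1-4F_k^2$.

Assume that $\kappa\eps$ is small and that $S$ is accurate to one digit and linear in the mean, as specified in Section 2. For constant $\omega\in[1/\kappa,1]$ and large $k$ we prove, up to factors depending on $n$,
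\begin{equation}\label{summary}
F_k\lesssim\sqrt\omega\,\kappa\,\eps,\qquad B_k\lesssim\eps/\sqrt\omega .
\end{equation}
So up to half of the digits lost to ill-conditioning can be recovered, and each recovered digit costs one digit in the bound on the backward error. We then construct systems of dimension $\mathcal O(\log\kappa)$ on which every predetermined sequence in $(0,1.6]$ gives
\[
F_kB_k\gtrsim\kappa\eps^2,\qquad F_k\gtrsim\sqrt\kappa\,\eps,\qquad
F_k\gtrsim\kappa\eps/\sqrt{k+1}.
\]
On these systems all three bounds are attained up to absolute constants, the last one after a logarithmic number of initial steps.

Averaging noise by small steps is the idea of Robbins and Monro \cite{RM}. The closest results to ours concern stochastic gradient descent with stochastically rounded iterates. Li et al.\ \cite{Li} bounded its error floor, and we use their observation that a small update has a small rounding variance. Yang et al.\ \cite[Lemma 1, Theorem 3]{SWALP} showed that the best squared error for a constant step is of the order of the noise level times the grid spacing. Their lower bound is for a scalar problem with Gaussian noise. With noise $\kappa\eps$ and spacing $\eps$ this suggests our exponent $1/2$, which should be seen as its counterpart for linear systems. Lower bounds with exact gradients appear in \cite{KP}, and bounds for general step sequences with exact updates in \cite{WM}. Croci and Giles \cite{CG} analysed a related cancellation in time stepping. The trade-off between the two errors, which is the main point of this paper, does not appear in these works. Our lower bounds also need no model of the noise, since it is produced by the floating point operations of the algorithm itself.

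The upper bounds are proved in Section 2 and the lower bounds in Section 3. Section 4 contains exact values of the errors and examples showing the role of the assumptions.

\section{Forward and backward stability of IR($\omega$)}

We assume that the residual computed at a vector $x$ satisfies
\begin{equation}\label{res}
\tilde r=b-Ax+\Delta r,\qquad \E\,\Delta r=0,\qquad
\|\Delta r\|\le L\eps(\|b\|+\|A\|\|x\|),
\end{equation}
where $L=L(n)\ge1$, and that
\begin{equation}\label{small}
L\eps\kappa\le0.01 .
\end{equation}
For the solver we assume that there are a fixed matrix $X$ and a number $q\le0.1$ such that the output $\tilde p$ of $S$ on input $r$ satisfies
\begin{equation}\label{S}
\|\tilde p-A^{-1}r\|\le q\|A^{-1}r\|,\qquad \E\,\tilde p=Xr,\qquad \|I-XA\|\le q .
\end{equation}
For the backward error only, we also need
\begin{equation}\label{Sb}
\|A\tilde p-r\|\le q\|r\|,\qquad \|I-AX\|\le q .
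\end{equation}
Expectations in (\ref{res}) and (\ref{S}) are conditional on everything computed earlier. The conditions are required only for vectors that occur in the iteration.

Apart from those involving $X$ and the expectations, (\ref{res})--(\ref{S}) are the assumptions of \cite{SKW}. The statements about expectations are automatic for the usual residual and for substitution with stored factors \cite{CHM}. Indeed, each operation adds or subtracts two computed quantities, or multiplies or divides one by a fixed number, so the expectations obey the exact recurrences.

For Gaussian elimination, $X^{-1}=A+E$ is the exact product of the computed factors, and $(A+\Delta A)\tilde p=r$. Here $\|E\|,\|\Delta A\|\le\delta\|A\|$, where $\delta$ is $\eps$ times the growth factor times a low degree polynomial in $n$ \cite[Chapter 9]{Higham02}. Hence (\ref{S}) and (\ref{Sb}) hold with $q=\delta\kappa/(1-\delta\kappa)$ whenever $\delta\kappa\le1/11$.

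To cover Skeel's condition number as well, let $\chi\in[1,\kappa]$ be any number for which
\begin{equation}\label{chi}
\|A^{-1}\Delta r\|\le2L\eps\chi\|x^*\|+0.01\|x-x^*\| .
\end{equation}
By (\ref{res}) and (\ref{small}), we may always take $\chi=\kappa$. If $|\Delta r|\le L\eps(|b|+|A||x|)$ and $L\eps\|\,|A^{-1}||A|\,\|\le0.01$, we may take the smaller of $\kappa$ and $\cond(A,x^*)=\|\,|A^{-1}||A||x^*|\,\|/\|x^*\|$.

\begin{lemma}\label{lem:upper}
Assume (\ref{res})--(\ref{S}) and (\ref{chi}), and let $0<\omega_k\le1$ for all $k$. Then $B_0\le F_0\le q$ and
\begin{equation}\label{recF}
F_{k+1}^2\le(1-0.8\,\omega_k)F_k^2+(10\,\omega_k^2L^2\chi^2+6\,\omega_kL\chi)\eps^2 .
\end{equation}
If (\ref{Sb}) also holds, then
\begin{equation}\label{recB}
B_{k+1}^2\le(1-0.8\,\omega_k)B_k^2+(10\,\omega_k^2L^2+1)\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from (\ref{S}) with $r=b$. All estimates are homogeneous, so we measure lengths in units of $\|x^*\|$. Condition on the computation up to $x=\tilde x_k$, drop the index $k$, and put $e=x-x^*$, $e'=\tilde x_{k+1}-x^*$. Note that $\eps\le0.01$.

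The error of the correction is
\[
\zeta=\tilde p+e=(\tilde p-A^{-1}\tilde r)+A^{-1}\Delta r,\qquad \E\,\zeta=(I-XA)e .
\]
By (\ref{S}) and (\ref{chi}),
\[
\|\zeta\|\le q\|e\|+(1+q)\|A^{-1}\Delta r\|\le0.111\|e\|+s,\qquad
s=2.2L\eps\chi\le0.022 .
\]
Also $A\zeta=(A\tilde p-\tilde r)+\Delta r$, and $\|\Delta r\|\le2L\eps\|A\|+0.01\|Ae\|$ because $\|A\|\|e\|\le\kappa\|Ae\|$. Thus (\ref{Sb}) gives
\[
\|A\zeta\|\le0.111\|Ae\|+2.2L\eps\|A\|,\qquad
\|A\,\E\zeta\|=\|(I-AX)Ae\|\le q\|Ae\| .
\]
We treat the two errors together. Let either $M=I$ and $s_M=s$, or, under (\ref{Sb}), $M=A/\|A\|$ and $s_M=2.2L\eps$. In both cases $\|M\|=1$ and
\[
\|M\,\E\zeta\|\le0.1\|Me\|,\qquad \|M\zeta\|\le0.111\|Me\|+s_M .
\]

Write $d=\fl(\omega\tilde p)=\omega\tilde p+\theta$ and $\fl(x+d)=x+d+\eta$. Then
\[
e'=(1-\omega)e+\omega\zeta+\theta+\eta .
\]
Each of $\theta$ and $\eta$ has mean zero given everything computed before it. With $\rho=\E(\|\theta\|^2+\|\eta\|^2)$ we therefore obtain
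\begin{align}
\E\|Me'\|^2&\le\|M((1-\omega)e+\omega\,\E\zeta)\|^2+\omega^2\E\|M\zeta\|^2+\rho\notag\\
&\le(1-0.9\,\omega)^2\|Me\|^2+\omega^2(0.111\|Me\|+s_M)^2+\rho\notag\\
&\le(1-0.96\,\omega)\|Me\|^2+2\omega^2s_M^2+\rho .\label{step}
\end{align}

It remains to estimate $\rho$, which we do in two ways. Put $P=1.111\|e\|+s$. Then
\[
\|\tilde p\|\le P,\quad \|d\|\le1.01\,\omega P,\quad \|x+d\|\le1+2P,\quad
P^2\le2.47\|e\|^2+2s^2 .
\]
By (\ref{sr}), $\E\|\theta\|^2\le\eps^2\omega^2P^2/4$. Since $x_i\in\mathbb F$, we have $\dist(x_i+d_i,\mathbb F)\le|d_i|$. So (\ref{sr}) and the Cauchy--Schwarz inequality give $\E\|\eta\|^2\le\eps\,\E(\|x+d\|\|d\|)$. Hence
\[
\rho\le\eps\omega(1.01P+2.03P^2).
\]
Using $1.01\cdot1.111\,\eps\|e\|\le0.1\|e\|^2+3.15\,\eps^2$, we get
\[
\rho\le\omega(0.16\|e\|^2+3.15\,\eps^2+1.1\,s\eps)
\le\omega(0.16\|e\|^2+6L\chi\eps^2).
\]
Inserting this in (\ref{step}) with $M=I$ and taking expectations proves (\ref{recF}). By (\ref{small}), the last term of (\ref{recF}) is at most $0.0016\,\omega_k$. So $F_k^2\le0.01$ for all $k$, by induction.

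The first variance bound in (\ref{sr}), applied to both $\theta$ and $\eta$, gives
\[
\rho\le\tfrac14\eps^2\big(P^2+(1+2P)^2\big)\le\tfrac14\eps^2(2+9P^2).
\]
As $F_k^2\le0.01$, the unconditional mean of $P^2$ is at most $0.03$, so that of $\rho$ is at most $\eps^2$. Now (\ref{step}) with $M=A/\|A\|$ yields (\ref{recB}).
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (\ref{res})--(\ref{chi}). Condition (\ref{Sb}) is needed only for the bounds on $B_k$.
\begin{enumerate}
\item[(a)] Let $\omega_k=\omega\in[1/(L\chi),1]$. Then for $k\ge2.5\,\omega^{-1}\ln(1/\eps)$,
\[
F_k\le5L\sqrt\omega\,\chi\,\eps,\qquad B_k\le4L\,\eps/\sqrt\omega .
\]
In particular, $\omega=1/(L\chi)$ gives $F_k\le5\sqrt{L\chi}\,\eps$.
\item[(b)] Let $k_0=\log_2(1/\eps)$, $\omega_k=1$ for $k<k_0$, and $\omega_{k_0+j}=5/(2j+5)$ for $j\ge0$. Then for $j\ge1$,
\[
F_{k_0+j}\le\frac{9L\chi\,\eps}{\sqrt{\min\{j,L\chi\}}},\qquad
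B_{k_0+j}\le5L\sqrt j\,\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For constant $\omega$, Lemma \ref{lem:upper} gives
\begin{align*}
F_k^2&\le(1-0.8\,\omega)^kq^2+(12.5\,\omega L^2\chi^2+7.5L\chi)\eps^2,\\
B_k^2&\le(1-0.8\,\omega)^kq^2+(12.5\,\omega L^2+1.25/\omega)\eps^2 .
\end{align*}
In case (a) we have $(1-0.8\,\omega)^k\le\eps^2$ and $L\chi\le\omega L^2\chi^2$, and the claim follows.

In case (b) we have $0.2^{k_0}\le\eps^2$. Hence $B_{k_0}^2\le14L^2\eps^2$, and
\[
F_{k_0+j}^2\le(125L^2\chi^2/\tau+8L\chi)\eps^2,\qquad \tau=2j+5,
\]
holds for $j=0$. By (\ref{recF}) this inequality passes from $j$ to $j+1$, because
\[
\Big(1-\frac4\tau\Big)\frac{125}\tau+\frac{250}{\tau^2}
=\frac{125(\tau-2)}{\tau^2}\le\frac{125}{\tau+2},\qquad
8(1-0.8\,\omega_k)+6\,\omega_k\le8 .
\]
It implies the stated bound on $F_{k_0+j}$. By (\ref{recB}), each step increases $B_k^2$ by at most $11L^2\eps^2$, so $B_{k_0+j}^2\le(14+11j)L^2\eps^2\le25jL^2\eps^2$.
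\end{proof}

The sequence in (b) requires no knowledge of the condition number.

The bound $\sqrt\kappa\,\eps$ remains informative when $\kappa\eps>1$, and for symmetric positive definite $A$ it remains true. We now drop (\ref{small})--(\ref{chi}) and shift the matrix, following Riley \cite{Riley}. Put $\sigma=\Lambda\eps\|A\|$ with $\Lambda\ge L$. Let $S$ consist of substitutions with $R^T$ and $R$, where $R$ is a stored triangular matrix. For $G=R^TR$ we assume
\begin{equation}\label{chol}
\sigma I\preceq G-A\preceq3\sigma I,\qquad
(G+\Delta G)\tilde p=r,\quad\|\Delta G\|\le\sigma/2 .
\end{equation}
By the standard worst-case analysis \cite[Chapters 8 and 10]{Higham02}, this holds for the computed Cholesky factor of $A+2\sigma I$ if $\Lambda$ is a sufficiently large multiple of $n^2$ and $\Lambda\eps\le1$.

\begin{theorem}\label{thm:spd}
Let $A$ be symmetric positive definite, assume (\ref{res}) and (\ref{chol}), and let
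$1/(\Lambda\eps)\le\kappa\le1/(2400\Lambda\eps^2)$.
Then IR($\omega$) with $\omega=\eps$ satisfies
\[
F_k^2\le60\,e^{-k/(8\Lambda\kappa)}+2400\,\Lambda\kappa\,\eps^2 .
\]
\end{theorem}

\begin{proof}
We keep the conventions of the proof of Lemma \ref{lem:upper}. The range of $\kappa$ forces $\eps\le1/2400$. Put $N=G-A$ and $\|v\|_N^2=v^TNv/\sigma$, so that $\|v\|^2\le\|v\|_N^2\le3\|v\|^2$.

The matrix $T=G^{-1}A=I-G^{-1}N$ is self-adjoint in the corresponding inner product. Its eigenvalues have the form $v^TAv/(v^TAv+v^TNv)$, and so lie in $[\mu,1]$ with
\[
\mu=\frac1{1+3\Lambda\eps\kappa}\ge\frac1{4\Lambda\eps\kappa}.
\]
Consequently $\|T\|\le\sqrt3$ and $\|I-\eps T\|_N\le1-1/(4\Lambda\kappa)$.

Since $\|G^{-1}\|\le1/\sigma$, the solver satisfies $\|\tilde p\|\le2\|G^{-1}r\|$. For $r=b$ this gives $\|\tilde x_0\|\le2\sqrt3$, so $\|\tilde x_0-x^*\|_N^2\le60$. For $r=\tilde r$, using $\|\Delta r\|\le\sigma(2+\|e\|)$, it gives
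\[
\|\tilde p\|\le2(\sqrt3\|e\|+2+\|e\|)\le5.5(1+\|e\|).
\]
Hence
\[
\|e'-e\|\le(1+\eps)^2\eps\|\tilde p\|+\eps\|x\|\le7\eps(1+\|e\|).
\]
Substitution is unbiased, so $\E e'=(I-\eps T)e$. Therefore
\begin{align*}
\E\|e'\|_N^2&\le\|(I-\eps T)e\|_N^2+\E\|e'-e\|_N^2\\
&\le\Big(1-\frac1{4\Lambda\kappa}\Big)\|e\|_N^2+294\,\eps^2(1+\|e\|_N^2)
\le\Big(1-\frac1{8\Lambda\kappa}\Big)\|e\|_N^2+294\,\eps^2 .
\end{align*}
Iterating this inequality completes the proof.
\end{proof}

Theorem \ref{thm:spd} is a statement about attainable accuracy. The number of steps that it requires is of order $\Lambda\kappa\ln(1/\eps)$.

\section{Lower bounds for IR($\omega$)}

We need a system on which the rounding errors can be followed exactly. We must also prevent a cleverly chosen $\omega$ from making the updates exactly representable. For this reason we make the correction uniformly distributed over many consecutive grid points.

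Let $m\ge2$, $K=2^m\le1/(400\eps)$ and $n=m+2$. Define $a,c\in\mathbb F^m$ by
\[
a_j=2^{-\lceil j/2\rceil}(1+\eps),\qquad c_j=\tfrac32\,2^{-\lfloor j/2\rfloor},
\]
and take
\begin{equation}\label{system}
A=\begin{pmatrix}I_m&0&0\\0&1&-1\\a^T&0&1/K\end{pmatrix},\qquad
b=\begin{pmatrix}c\\0\\3/2\end{pmatrix}.
\end{equation}
Since $a_jc_j=\frac32(1+\eps)2^{-j}$, the solution is $x^*=(c,y^*,y^*)$ with $y^*=\frac32-\frac32(K-1)\eps$.

We have $\|a\|^2\le0.7$, $\|c\|^2\le15/4$ and $2\le\|A\|^2\le3$. The solution of $Ax=r$ has $x_j=r_j$ for $j\le m$, $x_n=K(r_n-\sum_ja_jr_j)$ and $x_{n-1}=r_{n-1}+x_n$. Thus $\sqrt2K\le\|A^{-1}\|\le1+\sqrt{3.4}\,K$, and
\begin{equation}\label{sizes}
2K\le\kappa\le4K,\qquad \|A\|\le\sqrt3,\qquad \|x^*\|^2\le33/4 .
\end{equation}
The last entry of $|A||x^*|$ is $3/2$, so $\cond(A,x^*)\ge0.7K$. The two condition numbers therefore lead to the same bounds, up to constants.

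Let $S$ be Gaussian elimination with partial pivoting. It makes no interchanges and no rounding errors in the factorization. The lower factor is the identity with $a^T$ inserted in the last row, and the upper factor is $A$ with $a$ replaced by $0$. We evaluate residuals in the usual way: start from $s=b_i$ and set $s\leftarrow\fl(s-\fl(A_{ij}x_j))$ for $j=1,\ldots,n$. The same order is used in the substitutions.

\begin{lemma}\label{lem:exact}
Let $0<\omega_k\le1.6$ for all $k$. For the system (\ref{system}) the iterates have the form $\tilde x_k=(c,y_k,z_k)$ with $y_k,z_k\in[1,2]$, where $y_0=z_0=w_{-1}$ and
\begin{equation}\label{yz}
y_{k+1}=\fl\big(y_k+\fl(\omega_k(w_k-y_k))\big),\qquad
z_{k+1}=\fl\big(z_k+\fl(\omega_k(w_k-z_k))\big).
\end{equation}
Each $w_k$ is independent of the earlier computation and is uniformly distributed on $K$ consecutive multiples of $\eps$, with mean $y^*$. Moreover, (\ref{res})--(\ref{chi}) hold with $L=1$, $X=A^{-1}$ and $\chi=\kappa$.
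\end{lemma}

\begin{proof}
The product $a_jc_j=2^{-j}(\frac32+\frac32\eps)$ lies midway between two floating point numbers. So $\fl(a_jc_j)=2^{-j}(\frac32+\nu_j\eps)$, where the $\nu_j$ are independent and uniform on $\{1,2\}$.

Subtracting these numbers successively from $3/2$ gives
\[
2^{-j}(\tfrac32-N_j\eps),\qquad N_0=0,\quad N_j=2N_{j-1}+\nu_j<2K .
\]
All these differences belong to $\mathbb F$, so the subtractions are exact. The last one is $w/K$ with $w=\frac32-N_m\eps$. The integer $N_m$ is uniform on $\{K-1,\ldots,2K-2\}$, and hence $\E w=y^*$.

Applied to $b$, forward substitution performs exactly this computation, and back substitution then returns $\tilde x_0=(c,w,w)$.

Let $J=[\frac32-10K\eps,\frac32+10K\eps]\subset[1,2]$. Its endpoints belong to $\mathbb F$, and it contains all values of $w$. Suppose that $\tilde x_k=(c,y,z)$ with $y,z\in J$. The residual repeats the computation above with new $\nu_j$, and its other operations are exact. So are all operations of the solver. We obtain
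\[
\tilde r_k=(0,\ z-y,\ (w-z)/K),\qquad \tilde p_k=(0,\ w-y,\ w-z),
\]
which is (\ref{yz}).

It remains to check that the new components stay in $J$. If $\omega_k\le1$, then $\fl(\omega_k(w-y))$ lies between $0$ and $w-y$, so $y_{k+1}$ lies between $y$ and $w$. If $1<\omega_k\le1.6$, then
\[
|y+\omega_k(w-y)-\tfrac32|\le0.6\cdot10K\eps+1.6\cdot2K\eps=9.2K\eps .
\]
Rounding the product adds at most $1.6\cdot12K\eps^2\le0.2K\eps$, so again $y_{k+1}\in J$. The same argument applies to $z_{k+1}$.

Finally, $\|\Delta r\|=|w-y^*|/K\le\eps/2$ and $\eps\kappa\le0.01$. The corrections are exact solutions for the computed residuals. The initial vector satisfies $\E\tilde x_0=x^*$, $\|\tilde x_0-x^*\|\le K\eps$ and $\|A\tilde x_0-b\|\le\eps/2$. This gives (\ref{res})--(\ref{chi}).
\end{proof}

We measure the errors in units of $\eps$ by
\begin{align*}
u_k&=\eps^{-2}\,\E\|\tilde x_k-x^*\|^2=\eps^{-2}\,\E\big[(y_k-y^*)^2+(z_k-y^*)^2\big],\\
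v_k&=\eps^{-2}\,\E\|b-A\tilde x_k\|^2=\eps^{-2}\,\E\big[(y_k-z_k)^2+(z_k-y^*)^2/K^2\big].
\end{align*}

\begin{lemma}\label{lem:lower}
Under the assumptions of Lemma \ref{lem:exact}, $u_0\ge K^2/8$, $v_0\ge1/16$, and
\begin{align}
u_{k+1}&\ge(1-\omega_k)^2u_k+\tfrac18K\omega_k\max\{1,K\omega_k\},\label{lowu}\\
v_{k+1}&\ge(1-\omega_k)^2v_k+\tfrac1{64}\min\{1,K\omega_k\}.\label{lowv}
\end{align}
\end{lemma}

\begin{proof}
Put $V=\eps^{-2}\Var w=(K^2-1)/12\ge K^2/16$. Then $u_0=2V$ and $v_0=V/K^2$.

Drop the index $k$ and write $y',z'$ for the new components. Given the past and $w$, these are independent, with means $y+\omega(w-y)$ and $z+\omega(w-z)$. Let $\eps^2D_y$ and $\eps^2D_z$ be the expectations of their conditional variances. The conditional mean of $y'-z'$ is $(1-\omega)(y-z)$, which does not involve $w$. Hence
\begin{equation}\label{exactrec}
\begin{aligned}
u_{k+1}&=(1-\omega)^2u_k+2\omega^2V+D_y+D_z,\\
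v_{k+1}&=(1-\omega)^2v_k+D_y+D_z+(\omega^2V+D_z)/K^2 .
\end{aligned}
\end{equation}

We claim that
\begin{equation}\label{D}
D_y,\ D_z\ge\tfrac1{16}\min\{1,K\omega\}\qquad\text{if }\omega\le\tfrac12 .
\end{equation}
An integer-valued random variable $Y$ with mean $t$ satisfies $(Y-\lfloor t\rfloor)(Y-\lfloor t\rfloor-1)\ge0$. Taking expectations, with $\{t\}$ the fractional part of $t$,
\[
\Var Y\ge\{t\}(1-\{t\})\ge\tfrac12\dist(t,\mathbb Z).
\]
Apply this, given the past and $w$, to $Y=(y'-y)/\eps$. Its mean is $\omega i$, where $i=(w-y)/\eps$. Given the past, $i$ is uniform on $K$ consecutive integers.

Let $h\ge1$ be the largest power of two with $h\le K/2$ and $\omega h\le1/2$. Then $\omega h\ge\frac14\min\{1,K\omega\}$. Since $2h$ divides $K$, the values of $i$ split into pairs $\{i,i+h\}$. For each pair,
\[
\dist(\omega i,\mathbb Z)+\dist(\omega(i+h),\mathbb Z)\ge\dist(\omega h,\mathbb Z)=\omega h .
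\]
Thus $D_y\ge\omega h/4$, and likewise $D_z\ge\omega h/4$. This proves (\ref{D}).

If $K\omega\ge1$, then (\ref{lowu}) follows from $2\omega^2V\ge K^2\omega^2/8$. Otherwise $\omega<1/2$ and it follows from (\ref{D}). If $\omega>1/2$, then (\ref{lowv}) follows from $\omega^2V/K^2\ge1/64$. Otherwise it follows from (\ref{D}).
\end{proof}

\begin{theorem}\label{thm:lower}
Apply IR($\omega$) with stochastic rounding to the system (\ref{system}), with the solver and the order of operations specified above. For every predetermined sequence $\omega_0,\omega_1,\ldots$ in $(0,1.6]$ and every $k\ge0$,
\[
F_kB_k\ge\frac{\kappa\,\eps^2}{2700},\qquad
F_k\ge\frac{\sqrt\kappa\,\eps}{23},\qquad
F_k\ge\frac{\kappa\,\eps}{33\sqrt{k+1}} .
\]
\end{theorem}

\begin{proof}
The product of the last terms of (\ref{lowu}) and (\ref{lowv}) is $K^2\omega_k^2/512$, whatever the value of $\omega_k$. By the Cauchy--Schwarz inequality,
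\[
\sqrt{u_{k+1}v_{k+1}}\ge(1-\omega_k)^2\sqrt{u_kv_k}+K\omega_k/23 .
\]
Since $(1-\omega)^2+2\omega\ge1$, induction gives $\sqrt{u_kv_k}\ge K/46$ for all $k$.

In the same way, $u_{k+1}\ge(1-\omega_k)^2u_k+K\omega_k/8$ gives $u_k\ge K/16$.

Finally, $u_{k+1}\ge(1-\omega_k)^2u_k+K^2\omega_k^2/8$, and
\[
\min_\omega\Big(\frac{(1-\omega)^2}{k+1}+\omega^2\Big)=\frac1{k+2},
\]
so $u_k\ge K^2/(8(k+1))$.

The theorem follows from these three inequalities, (\ref{FB}) and (\ref{sizes}).
\end{proof}

Theorem \ref{thm:upper} applies to these systems with $L=1$, so the two theorems match up to absolute constants. Reducing the forward error from $\kappa\eps$ to $\kappa\eps/g$ is possible precisely for $g$ up to the order of $\sqrt\kappa$. It raises the backward error to order $g\eps$ and takes of the order of $g^2$ steps, apart from the $k_0$ initial ones.

These are worst-case statements. Particular systems, such as those whose residuals are computed exactly, can behave better. We make no claim about parameters chosen adaptively from the computed vectors.

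\section{Numerical examples}

All examples use the system (\ref{system}). The values are obtained from exact formulas, and no simulation is involved.

\begin{example}
Let $\omega$ be a power of two in $[1/K,1]$. The products in (\ref{yz}) are then exact, and the fractional part of $\omega(w-y)/\eps$ is uniform on the multiples of $\omega$ in $[0,1)$. Hence $D_y=D_z=(1-\omega^2)/6$. By (\ref{exactrec}), $u_k$ and $v_k$ tend to
\[
u=\frac{\omega^2(K^2-1)+2(1-\omega^2)}{6\,\omega(2-\omega)},\qquad
v=\frac{1-\omega^2}{3\,\omega(2-\omega)}+\frac u{2K^2}.
\]
Table \ref{tab} lists these limits for $K=2^{20}$, which is admissible in double precision. The error falls by a factor of more than $800$, while its product with the residual changes by less than a factor of $2$.

\begin{table}[ht]
\centering
\caption{Limiting root mean square error $\sqrt u$ and residual $\sqrt v$, in units of $\eps$, for the system (\ref{system}) with $K=2^{20}$.}
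\label{tab}
\medskip
\begin{tabular}{llll}
\hline
$\omega$ & $\sqrt u$ & $\sqrt v$ & $\sqrt{uv}/K$\\
\hline
$1$ & 4.28E+05 & 2.89E-01 & 0.118\\
$2^{-1}$ & 2.47E+05 & 6.01E-01 & 0.142\\
$2^{-4}$ & 7.69E+04 & 1.66E+00 & 0.121\\
$2^{-8}$ & 1.89E+04 & 6.54E+00 & 0.118\\
$2^{-12}$ & 4.73E+03 & 2.61E+01 & 0.118\\
$2^{-16}$ & 1.19E+03 & 1.05E+02 & 0.118\\
$2^{-20}$ & 5.12E+02 & 4.18E+02 & 0.204\\
\hline
\end{tabular}
\end{table}
\end{example}

\begin{example}
Replace stochastic rounding by rounding to nearest with ties to even. In the proof of Lemma \ref{lem:exact} every $\nu_j$ now equals $2$, so $w=\frac32-2(K-1)\eps$ is constant. The computed residual of $\tilde x_0=(c,w,w)$ is zero, and the iteration never moves. For any parameters, even adaptive ones,
\[
\frac{\|\tilde x_k-x^*\|}{\|x^*\|}=\frac{(K-1)\eps}{\sqrt2\,\|x^*\|}\ge\frac{\kappa\,\eps}{22}.
\]
So in the arithmetic of \cite{SKW}, no relaxation improves the order of the forward bound proved there.
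\end{example}

\begin{example}
Stochastic rounding does not suffice if the solver is not linear in the mean. Keep $\tilde x_0$, but in step 2 multiply the correction by $17/16$ when its last component is nonnegative and by $15/16$ otherwise. The first inequality in (\ref{S}) still holds with $q=0.1$.

For constant $\omega\le1/2$ the components stay in $J$, by the same argument as before. Given the past, $\E|w-z|\ge K\eps/4$, and therefore
\[
\E z'-y^*=(1-\omega)(z-y^*)+\frac\omega{16}\E|w-z|
\ge(1-\omega)(z-y^*)+\frac{\omega K\eps}{64}.
\]
Thus $\liminf_k(\E z_k-y^*)\ge K\eps/64$, and $\liminf_kF_k\ge\kappa\eps/750$, however small $\omega$ is.
\end{example}

We conclude that under stochastic rounding the best parameter depends on which error is to be small. If the backward error must be of order $\eps$, then by Theorem \ref{thm:lower} no predetermined relaxation in $(0,1.6]$ improves on the worst-case order $\kappa\eps$ reached by $\omega=1$. In this sense the conclusion of \cite{SKW} is a theorem. If only the forward error matters, then $\omega$ near $1/\kappa$ is better by a factor of order $\sqrt\kappa$. The gain takes many steps, and residuals in extended or simulated extended precision \cite{ORO} remain much cheaper wherever they are available.

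\begin{thebibliography}{99}

\bibitem{CH} E.~Carson, N.~J.~Higham, Accelerating the solution of linear systems by iterative refinement in three precisions, SIAM J. Sci. Comput. 40 (2018), A817--A847.

\bibitem{CHM} M.~P.~Connolly, N.~J.~Higham, T.~Mary, Stochastic rounding and its probabilistic backward error analysis, SIAM J. Sci. Comput. 43 (2021), A566--A585.

\bibitem{CG} M.~Croci, M.~B.~Giles, Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision, IMA J. Numer. Anal. 43 (2023), 1358--1390.

\bibitem{DENX} M.~Derezi\'nski, E.~N.~Epperly, D.~Needell, A.~Xue, Numerical instabilities in the Kaczmarz method and stabilization by iterative refinement, arXiv:2605.17185 (2026).

\bibitem{Higham97} N.~J.~Higham, Iterative refinement for linear systems and LAPACK, IMA J. Numer. Anal. 17 (1997), 495--509.

\bibitem{Higham02} N.~J.~Higham, {\it Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia (2002).

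\bibitem{JW} M.~Jankowski, H.~Wo\'zniakowski, Iterative refinement implies numerical stability, BIT 17 (1977), 303--311.

\bibitem{KP} N.~Kim, S.~Park, On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives, arXiv:2612.06845 (2026).

\bibitem{Li} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet, T.~Goldstein, Training quantized nets: a deeper understanding, Advances in Neural Information Processing Systems 30 (2017).

\bibitem{MHC} J.~McLaughlin, W.~Holton, J.~W.~Choi, Just enough accuracy for iterative refinement, arXiv:2612.31671 (2026).

\bibitem{ORO} T.~Ogita, S.~M.~Rump, S.~Oishi, Accurate sum and dot product, SIAM J. Sci. Comput. 26 (2005), 1955--1988.

\bibitem{Riley} J.~D.~Riley, Solving systems of linear equations with a positive definite, symmetric, but possibly ill-conditioned matrix, Math. Tables Aids Comput. 9 (1955), 96--101.

\bibitem{RM} H.~Robbins, S.~Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951), 400--407.

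\bibitem{Skeel} R.~D.~Skeel, Iterative refinement implies numerical stability for Gaussian elimination, Math. Comp. 35 (1980), 817--832.

\bibitem{SKW} A.~Smoktunowicz, J.~Kierzkowski, I.~Wr\'obel, Numerical stability of iterative refinement with a relaxation for linear systems, arXiv:1512.04246 (2015).

\bibitem{WM} Z.~Wang, M.~W.~Mahoney, Where, when, and how many bits? Scaling laws for SGD with stochastic rounding, arXiv:2610.41074 (2026).

\bibitem{Wilkinson} J.~H.~Wilkinson, {\it The Algebraic Eigenvalue Problem}, Oxford University Press (1965).

\bibitem{WSKH} C.~W.~Wu, M.~S.~Squillante, V.~Kalantzis, L.~Horesh, Stable iterative refinement algorithms for solving linear systems, arXiv:2309.07865 (2023).

\bibitem{Wu} X.~Wu, Z.~Wang, A new iterative refinement with roundoff error analysis, Numer. Linear Algebra Appl. 18 (2011), 275--282.

\bibitem{SWALP} G.~Yang, T.~Zhang, P.~Kirichenko, J.~Bai, A.~G.~Wilson, C.~De Sa, SWALP: stochastic weight averaging in low-precision training, Proc. ICML (2019), arXiv:1904.11943.

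\end{thebibliography}
\end{document}
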